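\documentclass[11pt, onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Length-Preserving Compression of Subspace Projection Matrices
and General Manifolds in Linear Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manifolds are a basic model for structured signals, and the restricted isometry property (RIP) says that random compression keeps their geometry up to a small distortion. In this work, we ask whether the distortion of lengths can be removed entirely while the number of coordinates stays proportional to the intrinsic dimension. We prove that, for every $\alpha<1$, every compact $d$ dimensional Riemannian manifold has an exactly isometric embedding of class $C^{1,\alpha}$ in dimension $O(d/(1-\alpha))$. The earlier constructions known to us need either order $d^2$ coordinates or an exponent $\alpha$ that tends to zero with $1/d$. The range $\alpha<1$ is sharp, since order $d^2$ coordinates are necessary in general at $\alpha=1$. As a consequence, any linear compression with the RIP can be completed to a length-preserving one by $O(d/(1-\alpha))$ further coordinates. For the projection matrices of $s$ dimensional subspaces of $\R^N$, a total of $O(s(N-s))$ coordinates gives both the RIP and exact geodesic distances.
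\end{abstract}

\section{Introduction}
\label{sec:intro}
A signal with few degrees of freedom should be describable by few numbers. For signals on a manifold, this principle takes the form of a stable embedding: a random linear map to a space of low dimension nearly preserves all distances \cite{BW,Clarkson,EW}. Shen and Gu \cite{SG} studied the manifold of projection matrices of $s$ dimensional subspaces in $\R^N$. They computed its condition number and deduced the restricted isometry property (RIP) from $O(s(N-s)\log N)$ measurements. The logarithm can be removed by the RIP for low rank matrices \cite{CP}.

In these results the isometry is approximate. One would like to keep the geodesic distance exactly, since it carries the intrinsic geometry of the model. For subspaces, it is $\sqrt2$ times the Euclidean norm of the vector of principal angles. A linear map that does so needs about $N^2/2$ coordinates, and so does any rotation equivariant embedding \cite{LY}. Verma \cite{Verma} followed a random projection by nonlinear corrections, which make the distortion of lengths arbitrarily small. Making it zero is the isometric embedding problem of Nash, where the dimension depends on the smoothness required of the map.

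Let $d$ be the dimension of the manifold. With a merely continuous derivative, $2d$ coordinates are enough \cite{Nash54}. Smooth isometric embeddings exist in dimension $d^2/2+O(d)$ \cite{Nash56,Gunther}, and quadratic growth is necessary \cite{GR}. Between them lie the classes $C^{1,\alpha}$, and the relation between $\alpha$ and the dimension is a long-standing question, surveyed in \cite{Gromov}. K\"all\'en \cite{Kallen} reached every $\alpha<1$, even for rough metrics, but with high codimension. In codimension one, the range $\alpha<1/(d^2+d+1)$ was established in \cite{CDS,CS}. For local immersions it was extended to $\alpha<1/(d^2-d+1)$ in \cite{CHI} and to $\alpha<1/(2d-1)$ in \cite{Inauen}. For the small slope model of the problem in codimension $k$, Lewicka \cite{Lewicka} obtained $\alpha<1/(1+d(d+1)/k)$. In all results known to us, a dimension of order $d$ comes with an exponent that tends to zero as $d$ grows.

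In this work, we show that a dimension of order $d$ suffices for every $\alpha<1$. The proof rests on sparsity. Correcting a metric takes $d(d+1)/2$ oscillating functions, but these can be arranged so that only $d$ of them are nonzero at any point. We then compress such a sparse map to $O(d)$ coordinates, with no error in the metric it induces.

\section{Main result}
\label{sec:main}
Manifolds and metrics are smooth, and manifolds have no boundary. For a map $f=(f_1,\dots,f_m)$, let $|\dd f|^2=\sum_j\dd f_j^2$ be the quadratic form that it induces on tangent vectors.

\begin{definition}
A $C^1$ map $f$ from a Riemannian manifold $(\M,g)$ to $\R^m$ is \emph{length-preserving}, or isometric, if $|\dd f|^2=g$. It is of class $C^{1,\alpha}$ if its derivative is H\"older continuous with exponent $\alpha$.
\end{definition}

\begin{definition}
For $1\le s<N$, let
\[
\PP_{N,s}=\{XX^\T:\;X\in\R^{N\times s},\;X^\T X=I_s\}.
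\]
This is a manifold of dimension $s(N-s)$, with the metric induced by the Frobenius norm.
\end{definition}

\begin{remark}
If $f$ is a length-preserving embedding, then geodesic distances in $f(\M)$ are equal to those in $\M$.
\end{remark}

\begin{theorem}\label{thm:main}
Let $(\M,g)$ be a compact Riemannian manifold of dimension $d\geq1$, and let $0<\alpha<1$. There is a length-preserving embedding $f:\M\to\R^m$ of class $C^{1,\alpha}$ with
\[
m\le \frac{2000\,d}{1-\alpha}.
\]
Its image can be placed in an arbitrarily small ball.
\end{theorem}

The next theorem says that a stable embedding can be made exact by appending coordinates.

\begin{theorem}\label{thm:rip}
Let $\M$ be a compact $d$ dimensional submanifold of a Euclidean space, and let $0<\alpha,\varepsilon<1$. Suppose that a linear map $\A$ satisfies
\begin{equation}\label{rip}
(1-\varepsilon)\|x-y\|\le\|\A(x-y)\|\le(1+\varepsilon)\|x-y\|,\qquad x,y\in\M.
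\end{equation}
Then there is a $C^{1,\alpha}$ map $f$ with at most $2000d/(1-\alpha)$ coordinates such that $F=(\A/(1+2\varepsilon),f)$ is length-preserving on $\M$ and
\begin{equation}\label{ripF}
\frac{1-\varepsilon}{1+2\varepsilon}\|x-y\|\le\|F(x)-F(y)\|\le(1+\varepsilon)\|x-y\|,\qquad x,y\in\M.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
For $0<\alpha,\varepsilon<1$ and all $1\le s<N$, there is a length-preserving $C^{1,\alpha}$ map $F:\PP_{N,s}\to\R^m$ that satisfies \eqref{ripF}, with
\[
m\le\left(C(\varepsilon)+\frac{2000}{1-\alpha}\right)s(N-s).
\]
\end{corollary}

The proofs are given in section \ref{sec:proof}. For fixed $\alpha$ and $\varepsilon$, these dimensions are optimal up to a constant factor, because an embedding needs at least $d$ coordinates. The following observations show the role of nonlinearity and of the condition $\alpha<1$. Part (b) is the classical count of parameters in the Gauss equation.

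\begin{proposition}\label{prop}
\begin{enumerate}
\item[(a)] A linear length-preserving map $\PP_{N,s}\to\R^m$ has $m\ge N(N+1)/2-1$.
\item[(b)] Every $d$ dimensional manifold has a metric for which any length-preserving $C^{1,1}$ map to $\R^m$ has $m\ge d(d-1)/6$.
\item[(c)] If $s\ge2$ and there is a length-preserving $C^{1,1}$ map $\PP_{N,s}\to\R^m$, then $\|a\|^2\|c\|^2$, for $a,c\in\R^{N-s}$, is a sum of $4m$ squares of complex bilinear forms.
\end{enumerate}
\end{proposition}

Thus the least dimension that serves all compact $d$ dimensional manifolds is of order $d$ for each $\alpha<1$, and of order $d^2$ for $\alpha=1$. For projection matrices of a fixed rank $s\geq2$, reaching $\alpha=1$ would solve the sum-of-squares problem of Hurwitz with linearly many squares. Subquadratic solutions exist \cite{Hrubes}, but to our knowledge no linear one is known.

\begin{remark}
These are existence results. We claim no useful bound on the H\"older constant or on the time needed to evaluate the map. The image need not have a finite condition number, which is a $C^{1,1}$ property.
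\end{remark}

Section \ref{sec:sparse} constructs a single correction of the metric with $O(d)$ coordinates, and section \ref{sec:proof} iterates it. The iteration and the use of spirals go back to Nash \cite{Nash54}. Using several normal directions in turn follows Lewicka \cite{Lewicka}, and removing oscillating errors by integration by parts is as in \cite{CHI}. The shifted grids are those of Kolmogorov \cite{Kolmogorov}, the switching between two spirals is a device of Blanu\v{s}a \cite{Blanusa}, and our assignment of coordinates resembles renaming in distributed computing \cite{Renaming}. The new ingredients are the exact compression in Lemmas \ref{lem:grid} and \ref{lem:compress}, and its use on sparse oscillations in Lemma \ref{lem:stage}.

\section{Sparse Corrections of a Metric}
\label{sec:sparse}
In this section we work on $\R^n$. Products of differentials are symmetric products, and $\dd u\cdot\dd w=\sum_j\dd u_j\,\dd w_j$. A map is called \emph{tame} if it is smooth and bounded, and its derivatives of each order are bounded.

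For $f$ with values in $\R^q$, let $\ee(f)=(\cos f_j,\sin f_j)_{j\le q}\in\R^{2q}$. For a scalar function $\rho$,
\begin{equation}\label{spiral}
|\dd(\rho\,\ee(f))|^2=\rho^2|\dd f|^2+q\,\dd\rho^2 .
\end{equation}
For a one-form $\xi=\sum_i\xi_i\,\dd x_i$, let $\DD\xi=\sum_i\dd\xi_i\,\dd x_i$ be its symmetric derivative. For scalar functions $\phi$ and $\psi$,
\begin{equation}\label{leibniz}
\DD(\phi\,\dd\psi)=\dd\phi\,\dd\psi+\phi\nabla^2\psi .
\end{equation}
Besides Whitney's embedding of a $d$ dimensional manifold in $\R^{2d+1}$, we use two theorems of Nash.
\begin{itemize}
\item[(N1)] A compact $n$ dimensional Riemannian manifold has a $C^1$ isometric embedding in $\R^{2n+1}$ \cite{Nash54}.
\item[(N2)] A compact Riemannian surface has a smooth isometric embedding in $\R^{17}$ \cite{Nash56}. By extending the metric to a torus, this also applies to a closed rectangle.
\end{itemize}

\subsection{Shifted grids}
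Let $L=n+1$. For $\kappa=1,\dots,L$, the \emph{walls} of grid $\kappa$ are the hyperplanes $y_i\in\kappa/L+\Z$, $1\le i\le n$. The open unit cubes between them are its \emph{cells}. We need functions that detect the walls, and whose induced form can be completed to a Euclidean metric with few coordinates.

\begin{lemma}\label{lem:grid}
There are tame maps $H:\R^n\to[0,n]^L$ and $G:\R^n\to\R^{4n}$, and a number $\gamma>0$, such that
\begin{enumerate}
\item[(i)] at each point, $H_\kappa=0$ for some $\kappa$;
\item[(ii)] $H_\kappa\ge1$ on the walls of grid $\kappa$;
\item[(iii)] $|\dd H|^2+|\dd G|^2=\gamma^{-2}|\dd y|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a smooth function $\beta$ that equals $0$ on $(-\infty,-\frac1{3L}]$ and $1$ on $[-\frac1{6L},\infty)$, and whose derivative is the square of a smooth function. Choose $\gamma>0$ with $\gamma n<\frac1{6L}$ and $\gamma\max\beta'<1$. Set $H_{\kappa,0}=0$ and, for $i=1,\dots,n$,
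\[
H_{\kappa,i}=H_{\kappa,i-1}+\beta\big(-\dist(y_i,\kappa/L+\Z)-\gamma H_{\kappa,i-1}\big).
\]
Then $0\le H_{\kappa,i}\le i$. The increment equals $1$ near $y_i\in\kappa/L+\Z$. It vanishes outside the \emph{windows} $\dist(y_i,\kappa/L+\Z)<\frac1{3L}$. In particular it is locally constant where the distance function is not smooth, so each $H_{\kappa,i}$ is smooth and periodic. Put $H_\kappa=H_{\kappa,n}$, which gives (ii). For a fixed $i$, the windows have disjoint closures. The $n$ coordinates of a point therefore affect at most $n$ of the $n+1$ grids, which gives (i).

For (iii), fix $i$ and consider
\[
\Delta_i=\gamma^{-2}\dd y_i^2+\sum_\kappa\dd H_{\kappa,i-1}^2-\sum_\kappa\dd H_{\kappa,i}^2 .
\]
Outside the windows, $\Delta_i=\gamma^{-2}\dd y_i^2$. On either half of a window of grid $\kappa$, write $S=H_{\kappa,i-1}$, $t=-\dist(y_i,\kappa/L+\Z)$ and $\tau=t-\gamma S$. Since $\dd S=\gamma^{-1}(\dd t-\dd\tau)$, with $\beta'=\beta'(\tau)$ we have
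\begin{align*}
\Delta_i&=\gamma^{-2}\dd t^2-2\beta'\,\dd S\,\dd\tau-\beta'^2\,\dd\tau^2\\
&=(\gamma^{-1}\dd t-\beta'\,\dd\tau)^2+2\beta'(\gamma^{-1}-\beta')\,\dd\tau^2 .
\end{align*}
In the windows, define
\[
\omega_i=\gamma^{-1}\dd y_i\mp\beta'\,\dd\tau,\qquad
\omega_i'=\sqrt{2\beta'(\gamma^{-1}-\beta')}\;\dd\tau,
\]
with the minus sign on the left half and the plus sign on the right half. Elsewhere let $\omega_i=\gamma^{-1}\dd y_i$ and $\omega_i'=0$. Because $\beta'(\tau)$ vanishes near the middle of a window and $\sqrt{\beta'}$ can be taken smooth, these are smooth periodic one-forms on $\R^n$. They are closed, so $\omega_i=\dd G_i$ and $\omega_i'=\dd G_i'$ for some functions $G_i,G_i'$. We have $\Delta_i=\dd G_i^2+\dd G_i'^2$, and the sum of the $\Delta_i$ telescopes to $\gamma^{-2}|\dd y|^2-|\dd H|^2$. By \eqref{spiral}, the tame map $G=\ee(G_1,G_1',\dots,G_n,G_n')$ satisfies (iii).
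\end{proof}

\subsection{Exact compression of sparse maps}
In the next lemma, the output dimension does not depend on the number $V$ of input functions.

\begin{lemma}\label{lem:compress}
Let $\Sigma_1,\dots,\Sigma_V$ be subsets of $\R^n$ such that every ball of radius $R=(n+2)\sqrt n$ meets at most $n$ of them. Let $p=78n+70$. There are $K>0$ and a tame map $W:\R^n\times\R^V\to\R^p$ such that
\begin{equation}\label{compress}
\big|\dd\big(W(y,v(y))\big)\big|^2=|\dd v|^2+K|\dd y|^2
\end{equation}
for every smooth $v:\R^n\to\R^V$ with $\supp v_k\subset\Sigma_k$ for all $k$.
\end{lemma}

\begin{proof}
We give each $v_k$ its own partition of unity, pack the resulting pieces into few coordinates, and then compensate for the derivatives of the partitions.

\emph{Step 1: the partitions.} Let $H$ be as in Lemma \ref{lem:grid}. Take a smooth $\chi:\R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/3,\infty)$. Put
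\[
t_0=0,\qquad t_\kappa=\chi(H_1)^2+\dots+\chi(H_\kappa)^2 .
\]
Then $1\le t_L\le L$. Let $\psi_k$ be the bump $\exp(-1/(t(1-t)))$, $0<t<1$, moved affinely to $I_k=(\frac{k-1}V,\frac kV)$, extended by zero, and normalized to have integral one. Define
\[
\Psi_k(t,z)=\int_0^1\psi_k(t+\vartheta z)\,\dd\vartheta,\qquad
\varrho_k(t,z)=\chi(z)\sqrt{\Psi_k(t,\chi(z)^2)} .
\]
These functions are smooth. Indeed, $|\psi_k^{(j)}|\le C_{j,\eta}\psi_k^{1-\eta}$ for all $j$ and all $0<\eta<1$. By Jensen's inequality, the derivatives of $\Psi_k$ of order $j$ are bounded by $C_{j,\eta}\Psi_k^{1-\eta}$. By the chain rule, every derivative of $\sqrt{\Psi_k}$ is $O(\Psi_k^{1/4})$ on $\{\Psi_k>0\}$, so $\sqrt{\Psi_k}$ is smooth across its zero set.

Set $\rho_{k\kappa}=\varrho_k(t_{\kappa-1},H_\kappa)$. It vanishes near the walls of grid $\kappa$, and
\begin{equation}\label{partition}
\rho_{k\kappa}^2=\int_{t_{\kappa-1}}^{t_\kappa}\psi_k,\qquad\text{so}\qquad\sum_{\kappa=1}^L\rho_{k\kappa}^2=1 .
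\end{equation}
If $\rho_{k\kappa}(y)\ne0$, then the interval $(t_{\kappa-1}(y),t_\kappa(y))$ meets $I_k$. Hence
\begin{equation}\label{monotone}
\rho_{k\kappa}(y)\ne0,\quad\rho_{k'\kappa'}(y)\ne0,\quad\kappa<\kappa'\qquad\Longrightarrow\qquad k\le k' .
\end{equation}

\emph{Step 2: packing.} For a cell $Q$ of grid $\kappa$ with center $c_Q$, define the list
\[
\Lambda(Q)=\{k:\;\dist(c_Q,\Sigma_k)\le\kappa\sqrt n\}.
\]
It has at most $n$ elements, and it contains every $k$ for which $\Sigma_k$ meets $Q$. Suppose that cells $Q$ and $Q'$ of grids $\kappa<\kappa'$ intersect. Their centers are within distance $\sqrt n$, so
\begin{equation}\label{nested}
\Lambda(Q)\subset \Lambda(Q').
\end{equation}
For each cell $Q$ of grid $\kappa$ and each $k\in \Lambda(Q)$, consider the smooth \emph{piece} $\mathbf 1_Q\,\rho_{k\kappa}\,\ee(v_k)$. Give it the \emph{address}
\[
\kappa+\#\{k'\in \Lambda(Q):\;k'\le k\}\in\{2,\dots,2n+1\}.
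\]
Two distinct pieces that are nonzero at a common point have different addresses. If they come from the same grid, they have the same cell and different indices $k$. If they come from grids $\kappa<\kappa'$, then \eqref{monotone} and \eqref{nested} show that the second address is strictly larger.

Let $W_1(y,v)\in(\R^2)^{2n}$ list, for each address, the sum of the pieces with that address. If two smooth maps are never nonzero at the same point, then neither are their differentials. Thus no cross terms occur in $|\dd W_1|^2$. For $\Lambda\subset\{1,\dots,V\}$, let $E_\Lambda=\sum_{k\in \Lambda}\dd\varrho_k^2$, a form on the $(t,z)$ plane. Let $\pi_\kappa=(t_{\kappa-1},H_\kappa)$, and let $Q_\kappa$ be the cell of grid $\kappa$ that contains $y$. On $\Sigma_k$, the index $k$ belongs to all the lists $\Lambda(Q_\kappa)$. So \eqref{spiral} and \eqref{partition} give
\begin{equation}\label{W1}
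\big|\dd\big(W_1(y,v(y))\big)\big|^2=|\dd v|^2+\sum_\kappa\pi_\kappa^*E_{\Lambda(Q_\kappa)},
\end{equation}
where $\pi_\kappa^*$ denotes pullback. The term of index $\kappa$ is zero near the walls of grid $\kappa$.

\emph{Step 3: compensation.} The remaining coordinates depend on $y$ only. Choose $K_1$ so that $K_1(\dd t^2+\dd z^2)-E_\Lambda$ is positive definite on $[0,L]\times[0,n]$ for every $\Lambda$. By (N2), it equals $|\dd F_\Lambda|^2$ for a smooth map $F_\Lambda$ to $\R^{17}$. Take a smooth $\theta(z)$ that equals $0$ for $z\le1/2$ and $\pi/2$ for $z\ge3/4$, and put
\[
Z_\Lambda=\big(\cos\theta\;\ee(F_\Lambda),\;\sin\theta\;\ee(F_\emptyset)\big)\in\R^{68}.
\]
Since $E_\Lambda=0$ wherever $\theta\ne0$, formula \eqref{spiral} gives
\[
|\dd Z_\Lambda|^2=K_1(\dd t^2+\dd z^2)+17\,\dd\theta^2-E_\Lambda .
\]
For $z\ge3/4$, the map $Z_\Lambda$ does not depend on $\Lambda$. By Lemma \ref{lem:grid}(ii), the map $Z_{\Lambda(Q_\kappa)}\circ\pi_\kappa$ therefore extends smoothly across the walls. After appending these $L$ maps to $W_1$, the induced form \eqref{W1} becomes
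\[
|\dd v|^2+K_1\sum_\kappa\dd t_{\kappa-1}^2+\sum_\kappa\big(K_1+17\theta'(H_\kappa)^2\big)\dd H_\kappa^2 .
\]

By the Cauchy--Schwarz inequality, $L^2\sum_\kappa(\dd\chi(H_\kappa)^2)^2-\sum_\kappa\dd t_{\kappa-1}^2$ is a positive semidefinite form, with constant coefficients, in the differentials of the $L$ functions $\chi(H_\kappa)^2$. It is thus induced by $L$ linear combinations of these functions. Append them, multiplied by $\sqrt{K_1}$. The induced form is now
\[
|\dd v|^2+\sum_\kappa\varphi(H_\kappa)\,\dd H_\kappa^2,\qquad
\varphi=K_1+17\theta'^2+K_1L^2\big((\chi^2)'\big)^2 .
\]
Take $K_2>\max_{[0,n]}\varphi$ and append the $L$ functions $\int_0^{H_\kappa}\sqrt{K_2-\varphi}$. This gives $|\dd v|^2+K_2|\dd H|^2$. Finally append $\sqrt{K_2}\,G$. Lemma \ref{lem:grid}(iii) yields \eqref{compress} with $K=K_2\gamma^{-2}$.

The number of coordinates is $4n+68L+2L+4n=p$. The map is tame because $H$ and $G$ are tame and only finitely many lists $\Lambda$ occur.
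\end{proof}

\subsection{Oscillations in thin slabs}
For a function or tensor field $f$ on $\R^n$ and $\lambda>0$, put
\[
\|f\|_{l,\lambda}=\max_{0\le j\le l}\lambda^{-j}\sup|\nabla^jf| .
\]
This is the $C^l$ norm of the coefficients of $f$ as functions of $\lambda x$. The usual estimates for products and compositions therefore hold with constants independent of $\lambda$. The norm does not increase with $\lambda$. Mollification at scale $1/\lambda$ means convolution with a fixed smooth, even, compactly supported probability density, dilated to that scale.

From now on, $C$ denotes constants that depend only on $n$, and $C_l$ constants that depend only on $n$ and $l$.

\begin{lemma}\label{lem:stage}
There are a constant positive definite form $h_*$ and a number $r>0$, depending only on $n$, with the following property. Let $\lambda\ge\mu>0$, and let $h$ be a smooth field of quadratic forms with $\|h-h_*\|_{2,\mu}\le2r$. Then there are a smooth map $w:\R^n\to\R^p$ and a smooth one-form $\xi$ such that
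\[
\|w\|_{l,\lambda}+\|\xi\|_{l,\lambda}\le \frac{C_l}{\lambda}\quad\text{for all }l,
\qquad
\big\|\,|\dd w|^2-h-\DD\xi\,\big\|_{2,\lambda}\le C\frac{\mu^2}{\lambda^2}.
\]
\end{lemma}

\begin{proof}
Let $\ell_1,\dots,\ell_V$, with $V=n(n+1)/2$, be the linear forms $x_i$ and $x_i+x_j$, $i<j$. The forms $\dd\ell_k^2$ are a basis of the constant quadratic forms.

Choose numbers $c_k$ such that $1,c_1,\dots,c_V$ are linearly independent over $\mathbb Q$. Any $n+1$ of the $\ell_k$ satisfy a nontrivial integer relation, so no point $y$ has $\ell_k(y)-c_k\in\Z$ for $n+1$ indices. By compactness of $\R^n/\Z^n$, there is $\eta>0$ such that each $y$ has $\dist(\ell_k(y)-c_k,\Z)\le2\eta$ for at most $n$ indices.

Let $T=\sqrt2R/\eta$. Choose smooth $T$-periodic functions $f_k$, supported in $\{t:\dist(t/T-c_k,\Z)\le\eta\}$, such that $f_k'^2$ has mean one. Put $\Sigma_k=\supp(f_k\circ\ell_k)$. If the ball of radius $R$ about $y$ meets $\Sigma_k$, then $\dist(\ell_k(y/T)-c_k,\Z)\le2\eta$. So Lemma \ref{lem:compress} applies and provides $W$ and $K$. Define
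\[
h_*=\sum_k\dd\ell_k^2+K|\dd x|^2 .
\]

Let $\tilde h$ be the mollification of $h$ at scale $1/\lambda$. Since the kernel is even,
\begin{equation}\label{moll}
\|h-\tilde h\|_{2,\lambda}\le C\lambda^{-2}\sup|\nabla^2h|\le C\mu^2/\lambda^2 .
\end{equation}
Write $\tilde h=\sum_kA_k\,\dd\ell_k^2+K|\dd x|^2$, and fix $r$ so small that $|A_k-1|\le1/2$. Letting the higher derivatives fall on the kernel, we get
\begin{equation}\label{Abounds}
\|A_k\|_{l,\lambda}\le C_l,\qquad\|\nabla A_k\|_{l,\lambda}\le C_l\mu,\qquad\|\nabla^2A_k\|_{l,\lambda}\le C_l\mu^2 .
\end{equation}
Define
\[
z_k(x)=\lambda^{-1}\sqrt{A_k(x)}\,f_k(\lambda\ell_k(x)),\qquad
w(x)=\lambda^{-1}W(\lambda x,\lambda z(x)).
\]
Then $\|w\|_{l,\lambda}\le C_l/\lambda$. Identity \eqref{compress}, in the variable $y=\lambda x$, gives
\begin{equation}\label{wz}
|\dd w|^2=\sum_k\dd z_k^2+K|\dd x|^2 .
\end{equation}

Let $\phi_k$ be the periodic primitive of $f_k'^2-1$ with mean zero. Let $\upsilon_k$ be a primitive of $f_kf_k'-\phi_k$, which is also periodic. Below, these functions and $f_k$ are evaluated at $\lambda\ell_k(x)$. Put
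\[
\xi_k=\lambda^{-1}A_k\phi_k\,\dd\ell_k+\lambda^{-2}\upsilon_k\,\dd A_k .
\]
Direct differentiation and \eqref{leibniz} give
\begin{align*}
\dd z_k^2&=A_kf_k'^2\,\dd\ell_k^2+\lambda^{-1}f_kf_k'\,\dd A_k\,\dd\ell_k+\lambda^{-2}\frac{f_k^2}{4A_k}(\dd A_k)^2,\\
\DD\xi_k&=A_k(f_k'^2-1)\,\dd\ell_k^2+\lambda^{-1}f_kf_k'\,\dd A_k\,\dd\ell_k+\lambda^{-2}\upsilon_k\nabla^2A_k .
\end{align*}
By \eqref{Abounds}, it follows that $\|\dd z_k^2-A_k\,\dd\ell_k^2-\DD\xi_k\|_{2,\lambda}\le C\mu^2/\lambda^2$ and $\|\xi_k\|_{l,\lambda}\le C_l/\lambda$. With $\xi=\sum_k\xi_k$, the lemma follows from \eqref{moll} and \eqref{wz}.
\end{proof}

Raising the frequency by a factor $\sigma$ thus lowers the error by a factor $\sigma^2$, up to a term $\DD\xi$. This is the rate needed for exponents close to one.

\section{Proof of Main Result}
\label{sec:proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
We apply Lemma \ref{lem:stage} at increasing frequencies. The corrections are stored in $J$ blocks of $p$ coordinates, used in turn. The terms $\DD\xi$ are canceled by perturbing a further block of $n$ coordinates. We first construct a length-preserving map, and make it injective and small at the end.

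\emph{Setup.} Let $n=2d+1$ and $J=\lceil2/(1-\alpha)\rceil$. Embed $\M$ in the open unit cube of $\R^n$. By a tubular neighborhood and a partition of unity, extend $g$ to a $\Z^n$-periodic Riemannian metric on $\R^n$. Multiplying $g$ by a constant, which only rescales the final map, we may assume that $g-|\dd x|^2-h_*$ is positive definite.

Let $\sigma$ be large, depending only on $n$ and $\alpha$. In particular, let $\sigma^\alpha\ge2$, $\sigma^{1-\alpha}\ge2$ and $\sigma^{-2\alpha}|h_*|\le r$. The constants $C$ and $C_l$ below are independent of $\sigma$ and of the stage. Put
\[
b_q=\sigma^{-1-\alpha q},\qquad\lambda_q=\lambda_{-1}\sigma^{q+1},\qquad q\ge0 .
\]
Apply (N1) to the metric $g-|\dd x|^2-b_0^2h_*$ on the torus, and mollify the result. This gives a smooth periodic map $u_*:\R^n\to\R^{2n+1}$ such that $D_0=g-|\dd u_*|^2-|\dd x|^2$ satisfies $\sup|D_0-b_0^2h_*|\le rb_0^2$. Choose $\lambda_{-1}$ so large that the same bound holds in the norm $\|\cdot\|_{2,\lambda_{-1}}$.

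At stage $i\ge0$ we construct $w_i:\R^n\to\R^p$ and $\zeta_i:\R^n\to\R^n$ with
\begin{equation}\label{increments}
\|w_i\|_{l,\lambda_i}\le C_l\frac{b_i}{\lambda_i},\qquad
\|\zeta_i\|_{l,\lambda_i}\le C_l\frac{b_i}{\sigma\lambda_i}\qquad\text{for all }l.
\end{equation}
Before stage $q$, the current map is $U_q=(u_*,\Phi_q,u_{q,0},\dots,u_{q,J-1})$, where
\[
\Phi_q(x)=x+\sum_{i<q}\zeta_i(x),\qquad u_{q,j}=\sum_{i<q,\;i\equiv j\bmod J}w_i .
\]
We prove by induction that its defect $D_q=g-|\dd U_q|^2$ satisfies
\begin{equation}\label{defect}
\|D_q-b_q^2h_*\|_{2,\lambda_{q-1}}\le rb_q^2 .
\end{equation}
This holds for $q=0$. Assume \eqref{defect}, and \eqref{increments} for $i<q$. Write $b=b_q$, $\lambda=\lambda_q$, $\Phi=\Phi_q$ and $\|\cdot\|_l=\|\cdot\|_{l,\lambda}$. We call a form $E$ \emph{negligible} if $\|E\|_2\le Cb^2\sigma^{-2}$, and write $\simeq$ for equality up to a negligible form.

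\emph{Adding the correction.} Apply Lemma \ref{lem:stage} with $\mu=\lambda_{q-1}$ to $h=b^{-2}D_q-\sigma^{-2\alpha}h_*$. Multiply the resulting map by $b$ and the one-form by $b^2$. We obtain $w=w_q$, which satisfies \eqref{increments}, and a one-form $\xi'$ with
\begin{equation}\label{first}
|\dd w|^2\simeq D_q-b_{q+1}^2h_*+\DD\xi',\qquad\|\xi'\|_l\le C_lb^2/\lambda .
\end{equation}
Let $u$ be the block of $U_q$ to which $w$ is added. It contains only terms $w_i$ with $i\le q-J$. Summing geometric series in \eqref{increments}, and using $J(1-\alpha)\ge2$, we find
\begin{equation}\label{old}
\|\nabla u\|_l\le C_l\sum_{i\ge0}b_i\le\frac{C_l}\sigma,\qquad
\|\nabla^2u\|_2\le C\sum_{i\le q-J}b_i\lambda_i\le C\frac{b\lambda}{\sigma^2}.
\end{equation}
By \eqref{leibniz}, $\dd u\cdot\dd w=\DD(w\cdot\dd u)-w\cdot\nabla^2u$. The last term is negligible by \eqref{old}. Set $\xi=\xi'+2w\cdot\dd u$. Since $b\le1/\sigma$, equations \eqref{first} and \eqref{old} give
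\begin{equation}\label{second}
|\dd(u+w)|^2-|\dd u|^2\simeq D_q-b_{q+1}^2h_*+\DD\xi,\qquad\|\xi\|_l\le C_l\frac b{\sigma\lambda}.
\end{equation}

\emph{Canceling $\DD\xi$.} By \eqref{increments}, the operator norm of $\nabla\Phi-I$ is at most $C\sigma^{-2}$, which is at most $1/2$ for large $\sigma$. Let $\tilde\Phi$ be the mollification of $\Phi$ at scale $1/\lambda$. The bound $1/2$ alone implies $\|(\nabla\tilde\Phi)^{-1}\|_l\le C_l$. Define $\zeta=\zeta_q$ by the pointwise linear system
\[
\zeta\cdot\dd\tilde\Phi=-\xi/2 .
\]
Then $\zeta$ satisfies \eqref{increments}. Its constants come only from Lemma \ref{lem:stage} and the bound $1/2$, so they do not grow from stage to stage. By \eqref{leibniz},
\begin{equation}\label{third}
|\dd(\Phi+\zeta)|^2-|\dd\Phi|^2=-\DD\xi-2\zeta\cdot\nabla^2\tilde\Phi+2\,\dd(\Phi-\tilde\Phi)\cdot\dd\zeta+|\dd\zeta|^2 .
\end{equation}
From \eqref{increments} we have $\|\nabla^2\Phi\|_2\le C\sigma^{-1}\sum_{i<q}b_i\lambda_i\le Cb\lambda/\sigma$. Therefore
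\[
\|\nabla^2\tilde\Phi\|_2\le C\frac{b\lambda}\sigma,\qquad
\|\nabla(\Phi-\tilde\Phi)\|_2\le C\frac b\sigma,\qquad
\lambda\|\zeta\|_2+\|\nabla\zeta\|_2\le C\frac b\sigma .
\]
So the last three terms of \eqref{third} are negligible. Adding \eqref{second} and \eqref{third}, we obtain
\[
\|D_{q+1}-b_{q+1}^2h_*\|_{2,\lambda_q}\le Cb_q^2\sigma^{-2}=C\sigma^{-2(1-\alpha)}b_{q+1}^2 .
\]
As $\alpha<1$, a large $\sigma$ makes the right side at most $rb_{q+1}^2$. This completes the induction.

\emph{Convergence.} By \eqref{increments}, the maps $U_q$ and their first derivatives converge uniformly. The limit $U$ satisfies $|\dd U|^2=g$ by \eqref{defect}. Moreover,
\[
|\nabla(U-U_0)(x)-\nabla(U-U_0)(x')|\le C\sum_{q\ge0}b_q\min\{1,\lambda_q|x-x'|\}.
\]
Here $b_q$ is a fixed multiple of $\lambda_q^{-\alpha}$. Splitting the sum at $\lambda_q|x-x'|=1$ leaves two geometric series, each bounded by a fixed multiple of $|x-x'|^\alpha$. Thus $U$ is of class $C^{1,\alpha}$. By restriction, every metric on $\M$ is induced by a $C^{1,\alpha}$ map with $3n+1+Jp$ coordinates.

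Finally, let $\iota:\M\to\R^n$ be a smooth embedding, scaled down so that $g-|\dd\iota|^2$ is positive definite. Let $U$ induce this metric. By \eqref{spiral}, for each $\delta>0$ the map
\[
f=\big(\iota,\;\delta\,\ee(U/\delta)\big)
\]
is a length-preserving $C^{1,\alpha}$ embedding. Its image is small when $\iota$ and $\delta$ are small. Since $n\le3d$, $p\le304d$ and $J\le3/(1-\alpha)$, it has $n+2(3n+1+Jp)\le2000d/(1-\alpha)$ coordinates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rip}]
Let $g$ be the induced metric on $\M$. Unit tangent vectors are limits of normalized chords, so \eqref{rip} shows that $g-(1+2\varepsilon)^{-2}|\dd\A|^2$ is positive definite. By compactness, there is $\eta>0$ such that the geodesic distance between $x$ and $y$ is at most $(1+\varepsilon)\|x-y\|$ whenever $\|x-y\|\le\eta$. Theorem \ref{thm:main} gives a map $f$ that induces the above form and has $\sup\|f\|\le\varepsilon\eta/2$. Then $F$ is length-preserving.

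The lower bound in \eqref{ripF} follows from \eqref{rip}. If $\|x-y\|\le\eta$, the upper bound holds because $\|F(x)-F(y)\|$ is at most the geodesic distance. Otherwise,
\[
\|F(x)-F(y)\|\le\|x-y\|+\varepsilon\eta\le(1+\varepsilon)\|x-y\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $P,Q\in\PP_{N,s}$, the matrix $P-Q=(I-Q)-(I-P)$ has rank at most $k=2\min\{s,N-s\}$, and $Nk\le4s(N-s)$. By \cite[Theorem 2.3]{CP}, a normalized Gaussian map with $C'(\varepsilon)Nk$ rows preserves, with positive probability, the Frobenius norms of all $N\times N$ matrices of rank at most $k$ within a factor $1\pm\varepsilon$. Apply Theorem \ref{thm:rip} to such a map.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
(a) For orthonormal $x,y$, the matrix $xy^\T+yx^\T$ is tangent to $\PP_{N,s}$ at any subspace that contains $x$ and is orthogonal to $y$. Hence the quadratic form $\|\A Z\|^2-\|Z\|_F^2$ vanishes on all $u_iu_i^\T-u_ju_j^\T$, for every orthonormal basis $(u_i)$. By polarization it vanishes on their span. Every traceless symmetric matrix lies in such a span, so $\A$ is injective on a space of dimension $N(N+1)/2-1$.

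(b) For a smooth map $F$ with $g=|\dd F|^2$, in any chart,
\begin{equation}\label{gauss}
\partial_{ik}F\cdot\partial_{jl}F-\partial_{il}F\cdot\partial_{jk}F
=\tfrac12\left(\partial_{il}g_{jk}+\partial_{jk}g_{il}-\partial_{ik}g_{jl}-\partial_{jl}g_{ik}\right).
\end{equation}
If $F$ is $C^{1,1}$ and $g$ is smooth, mollification shows that \eqref{gauss} holds almost everywhere. The second derivatives of $F$ are bounded. Passing to a subsequential limit, we obtain a symmetric bilinear map $B:\R^d\times\R^d\to\R^m$ that solves \eqref{gauss} at the origin in place of $\nabla^2F$.

In normal coordinates, the right side at the origin is the curvature tensor. By the choice of $g$, it can be any element of a space of dimension $d^2(d^2-1)/12$. The left side is a polynomial in the $md(d+1)/2$ entries of $B$. If $m<d(d-1)/6$, almost every curvature tensor is outside its image.

(c) Parametrize subspaces as graphs of matrices $Z\in\R^{(N-s)\times s}$. The second derivative of the projection matrix at $Z=0$ is
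\[
B_0(Z,Z')=\mathrm{diag}\big(-Z^\T Z'-Z'^\T Z,\;ZZ'^\T+Z'Z^\T\big).
\]
The map $B$ from part (b) and the map $B_0$ solve \eqref{gauss} with the same right side. Put $a_i=ae_i^\T$ and $c_i=ce_i^\T$ for $i=1,2$, where $e_1,e_2$ are coordinate vectors of $\R^s$. Evaluating with $B_0$ gives
\[
B(a_1,c_1)\cdot B(a_2,c_2)-B(a_1,c_2)\cdot B(a_2,c_1)=\|ac^\T+ca^\T\|_F^2-2(a^\T c)^2=2\|a\|^2\|c\|^2 .
\]
The left side is a sum of $2m$ products of bilinear forms, and each product is a sum of two complex squares.
\end{proof}

\section{Conclusion}
A compact $d$ dimensional manifold can be compressed to $O(d/(1-\alpha))$ coordinates with all lengths preserved, by a map of class $C^{1,\alpha}$, for every $\alpha<1$. The quadratic dimension in the isometric embedding problem therefore first becomes necessary at $\alpha=1$. The construction can be appended to any linear map with the RIP. For subspace projection matrices, it preserves geodesic distances exactly and Frobenius distances approximately with $O(s(N-s))$ coordinates.

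Two questions remain. The factor $1/(1-\alpha)$ comes only from the waiting time before a block of coordinates is reused, and we do not know whether a single dimension $O(d)$ works for all $\alpha<1$. For applications, one would also like a version for $\PP_{N,s}$ with a moderate H\"older constant and an efficient evaluation algorithm.

\end{document}
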